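# TEST-TIME REPLAY DIVIDES THE PARAMETER COST OF ADVERSARIAL ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By the law of robustness, a fixed model needs about $n\varepsilon^2d$ parameters to fit $n$ randomly labeled points in $\mathbb R^d$ at adversarial radius $\varepsilon$. Some test-time defenses, however, fine-tune on $m$ random training examples before each prediction. We determine what this replay is worth against an unbounded attacker who knows everything except the coins used for that prediction. Replay divides the number of trained bits needed by $1+s$, where $s=m\varepsilon^2d/(n+\varepsilon^2d)$, and this is tight up to a factor $O(\log(2+s))$. When $n=O(\varepsilon^2d)$, the saving is thus nearly a factor $m$, although the batch almost never contains the example relevant to the test input. One gradient step on a two-layer random network attains it. In the same regime, no retrieval strategy beats uniform replay by more than the logarithmic factor, and deterministic retrieval saves at most a constant factor.

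## 1 INTRODUCTION

Robust models have to be large. Bubeck & Sellke (2021) showed that fitting $n$ noisy labels in dimension $d$ with Lipschitz constant $1/\varepsilon$ takes $\widetilde\Omega(n\varepsilon^2d)$ parameters, and that this is essentially tight. Their theorem concerns predictors that are determined by their parameters.

The defense in *Test-Time Adaptation for Better Adversarial Robustness*, cited below as [TTA], is of another kind. For each test input it takes gradient steps on a self-supervised loss plus a regularizer $\mathcal L_R$. The regularizer is evaluated on freshly sampled training images, 200 in total. We call this *replay*. Its stated purpose is to keep the classifier compatible with the changing backbone, but replay alone also raises the measured accuracy under standard AutoPGD ([TTA], Table 9). This suggests a question: **how many parameters is a replayed example worth, when the attacker knows the defense?**

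One might expect very little. The batch is chosen without looking at the input, and it contains any given example with probability only $m/n$. We show that its effect is nevertheless multiplicative. Our contributions are as follows:

1. We determine the number of trained bits needed for robustness with replay, up to the logarithm of the saving. Replay starts to help at $m\asymp1+n/(\varepsilon^2d)$.

2. We prove a law of robustness for every procedure that reads $m$ training examples per prediction, however it selects and processes them. For $n=O(\varepsilon^2d)$, uniform replay nearly matches this law at every error probability.

3. We attain the upper bound with one gradient step on the output layer of a two-layer random network. The guarantee covers every perturbation in the ball, so it does not depend on an attack algorithm.

## 2 RELATED WORK

**Laws of Robustness.** The law of Bubeck & Sellke (2021) has been extended to discontinuous classifiers (von Berg et al., 2026), two-layer networks with arbitrary weights (Shmalo, 2026) and log-concave inputs (Peter, 2026). Kim et al. (2025) bound the size of ReLU networks for robust memorization, and Bombari et al. (2023) prove non-robustness for a broad class of random-feature models. All of these predictors discard the training set. For Gaussian inputs, Theorem 3.2 contains a classification form of the static law and extends it to predictors that keep the data. Theorem 3.1 shows that the static bound then fails by as much as a polynomial factor.

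**Test-time Adaptation.** Sun et al. (2020) adapt by self-supervision, and Wu et al. (2020) fine-tune on retrieved neighbors of the test input. Croce et al. (2022) found that the gains of many adaptive defenses shrink or vanish under stronger attacks. The theory in [TTA] treats a Bayesian linear model and measures sensitivity with the adapted parameters held fixed. Singh et al. (2026) study the trade-off between model size and retrieval empirically, without an attacker. We know of no earlier bound relating robustness, trained parameters and examples read.

**Techniques.** Our update uses a sampled control variate, as in Johnson & Zhang (2013), on random features (Rahimi & Recht, 2007). Cherapanamjeri & Nelson (2020) use fresh sampling to withstand adaptive queries. The coordinate projection and the static baseline follow Bubeck & Sellke (2021). Our lower bounds combine Gaussian concentration with two known ideas: hiding a random set of cells from an algorithm with advice (Yao, 1990), and removing correlations by random conditioning (Montanari, 2008; Raghavendra & Tan, 2012).

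## 3 THEORY OF TEST-TIME REPLAY

Let $\mu=\mathcal N(0,I_d/d)$, which is the input scaling of [TTA]. For $i\in[n]$, draw $x_i,z_i\sim\mu$ and a uniform sign $y_i$, all independently. The training set is $(X,Y)=(x_i,y_i)_{i\le n}$. The $i$-th test example is
$$\widetilde x_i=\sqrt{1-\nu^2}\,x_i+\nu z_i,\qquad\text{with label }y_i .$$
For $\nu=0$ this is robust interpolation. For $\nu>0$ it models $n$ subpopulations, each seen once in training, in the spirit of Feldman (2020).

**Definition 3.1** (Adaptation Scheme)**.** *A $(p,m)$-scheme has a public random seed $U$, independent of the data. Training maps $(X,Y,U)$ to a string $W\in\{0,1\}^p$. Given $x$, $W$, $U$ and fresh coins $\omega$, the predictor reads at most $m$ training examples, choosing their indices adaptively, and outputs $F(x)\in\{\pm1\}$. In a replay scheme, the indices form a uniform $m$-subset $B\subset[n]$, independent of everything else.*

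**Remarks.** Computation is unrestricted. A replay scheme can simulate several independent uniform batches of total size at most $m$. The definition therefore covers the online algorithm of [TTA], including its self-supervised loss and its adversarial training on the batches. Only trained bits count toward $p$. The seed, which may contain frozen random weights, and the stored training set are free in both our upper and lower bounds.

**Definition 3.2** (Robust Scheme)**.** *Test example $i$ is defended if*
$$\mathbb P_\omega\big(F(x)\ne y_i\big)\le\delta\qquad\text{for every }x\text{ with }\|x-\widetilde x_i\|_2\le\varepsilon .$$
*A scheme is $\delta$-robust if, with probability at least $0.9$ over the data and $U$, at least $0.9n$ examples are defended. Let $p_{\rm any}(m,\delta)$ be the least $p$ for which a $\delta$-robust $(p,m)$-scheme exists. Define $p_{\rm rep}(m,\delta)$ in the same way for replay schemes.*

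**Remark.** The attacker may use the data, the seed and the trained parameters. Only $\omega$, which includes $B$, is drawn after the attack.

Write $D=\varepsilon^2d$ and fix any $A\ge1$. Constants $c,C,\beta>0$ depend only on $A$, and logarithms are natural. Throughout, we assume
$$C\le n\le D^A,\qquad \varepsilon,\nu\le\beta,\qquad 1\le m\le n/\log n. \tag{1}$$

**Theorem 3.1** (Replay)**.** *With $s=mD/(n+D)$,*
$$c\,\frac{nD}{1+s}\ \le\ p_{\rm rep}(m,0.1)\ \le\ C\,\frac{nD}{1+s}\,\log(2+s).$$

**Remarks.** Take $n\asymp d$ and a small constant $\varepsilon$, the scaling considered in [TTA]. Then **replaying $m$ examples reduces the cost from order $nd$ to order $nd/m$, up to a factor $\log(2m)$.** When $n\gg D$, replay saves only a constant factor until $m$ reaches order $n/D$.

The next theorem allows the examples to be chosen in any way, for instance through a learned nearest-neighbor index.

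**Theorem 3.2** (Arbitrary Retrieval)**.** *Let $0\le\delta\le0.1$ and $L=\min\{D,\log(1/\delta)\}$. Then*
$$p_{\rm any}(m,\delta)\ \ge\ c\,\frac{nD}{1+m/L}.$$
*If also $n\le AD$, then*
$$p_{\rm any}(m,\delta)\ \le\ p_{\rm rep}(m,\delta)\ \le\ C\,\frac{nD}{1+m/L}\,\log(2+m/L).$$

**Remarks.** A predictor that reads no training data is a special case of $m=1$. It needs $cnD$ bits, however much randomization or self-supervised adaptation it uses. A deterministic predictor that is $0.1$-robust is $0$-robust, so it also needs $cnD$ bits whenever $m\le D$. **In this range, the saving requires both access to the data and fresh randomness.**

All proofs are in Appendix A.

## 4 METHODOLOGY

### 4.1 REPLAY IN A LINEAR MODEL

To see the mechanism, suppose that the $x_j$ are orthonormal, and let $\theta^0=\sum_jy_jx_j$. At an attacked input $x_i+\zeta$, the score is
$$y_i+\sum_jy_j\langle x_j,\zeta\rangle .$$
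An attack of norm $n^{-1/2}$ cancels it by spreading evenly over all $n$ terms. But a sum of many small terms can be estimated by sampling. Put
$$\xi_j=\frac nm\mathbf 1\{j\in B\},\qquad \theta^1=\theta^0-\sum_j\xi_jy_jx_j .$$
Unless $i\in B$, the adapted score is $y_i+\sum_j(1-\xi_j)y_j\langle x_j,\zeta\rangle$. The variance formula for sampling without replacement gives, for every $b\in\mathbb R^n$,
$$\mathbb E_B\Big(\sum_j(1-\xi_j)b_j\Big)^2\le\frac nm\|b\|_2^2. \tag{2}$$
So the robust radius grows to order $\sqrt{m/n}$. The batch measures and removes the attack, while the signal survives because the batch misses $x_i$.

### 4.2 REPLAY IN A TWO-LAYER RANDOM NETWORK

**Activation.** Let $q=\lceil3A\rceil$. Among the linear combinations of $2q+2$ tent functions with disjoint supports, choose a nonzero $\sigma$ orthogonal in $L^2(\mathcal N(0,1))$ to all polynomials of degree at most $2q$. This imposes only $2q+1$ linear conditions. Normalize $\sigma$ to have unit norm. It is a fixed, compactly supported combination of $6q+6$ ReLUs.

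**Network.** Let $r=\lceil D/\beta^2\rceil\le d$. Let $\Pi x$ be the first $r$ coordinates of $x$, multiplied by $\sqrt{d/r}$. Put $u(x)=\Pi x/\|\Pi x\|$, defined arbitrarily if $\Pi x=0$, and $u_j=u(x_j)$. With frozen independent weights $g_k\sim\mathcal N(0,I_r)$, define
$$f(x;\theta)=\frac1K\sum_{k=1}^K\theta_k\,\sigma\big(g_k^\top u(x)\big),\qquad K=\Big\lceil C_1\frac{n(n+r)}m\Big\rceil .$$

---

**Algorithm 1** Replay Fine-tuning

**Training:**

1. Compute $\bar\theta_k=\sum_jy_j\sigma(g_k^\top u_j)$ for $k\le K$.
2. Round each $\bar\theta_k$, independently and without bias, to an adjacent multiple of $\Delta=c_1\sqrt{K/r}$. Call the result $\bar\theta_k+e_k$.
3. Store $\theta^0=4(\bar\theta+e)$.

**Prediction at $x$:**

4. Sample $B$, and let $\mathcal L_R(\theta)=\frac1m\sum_{j\in B}|f(x_j;\theta)-y_j|$.
5. Set $\theta^1=\theta^0-4nK\,\nabla\mathcal L_R(\theta^0)$.
6. **Return** the sign of $f(x;\theta^1)$.

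---

**Theorem 4.1** (Two-layer Random Networks)**.** *Let $C_1$ be large enough and $c_1$ small enough, depending only on $A$. With probability at least $0.95$, Algorithm 1 defends all $n$ test examples with $\delta=0.1$, and $\theta^0$ lies in a fixed set whose elements can be encoded in $CK\log(2+s)$ bits. The width satisfies $K\le CnD/s$.*

## 5 METHOD ANALYSIS

**Size.** If $n\asymp D$ and $m=\lfloor n/\log n\rfloor$, the network has $O(n\log n)$ trained weights. A static predictor needs order $n^2$ bits.

**Starting Point.** [TTA] argues that the initial parameters should be chosen with adaptation in mind. Algorithm 1 is an extreme instance. Once $s$ exceeds a large constant, Theorem 3.2 shows that $\theta^0$ has too few bits to give a robust scheme by itself. It is chosen to overshoot every training label, so that the gradient step performs the subtraction of Section 4.1.

**Voting and Averaging.** Eqn (7) below gives $\mathbb E_B\theta^1=4e$, which is only rounding noise. A full-batch step therefore erases the signal, and so does averaging the scores over all batches. A majority vote over independent batches instead reduces the error exponentially.

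## 6 CONCLUSION

Replay provably substitutes for trained parameters against an attacker who knows the defense. When $n=O(\varepsilon^2d)$, the saving is nearly proportional to the number of examples replayed, and uniform sampling is nearly optimal. The results concern online prediction, $\ell_2$ attacks and the random-label model of the law of robustness. We do not claim that this mechanism explains the experiments in [TTA]. We leave open whether the factor $\log(2+s)$ is necessary, and what adaptive retrieval can achieve when $n\gg\varepsilon^2d$.

# A PROOFS OF THEOREMS

## A.1 PRELIMINARY: TRANSPORT AND KERNEL ESTIMATES

Talagrand's (1996) inequality states that every probability measure $\rho$ on $\mathbb R^d$ satisfies
$$\mathcal W_2(\rho,\mu)^2\le\tfrac2d\,\mathrm{KL}(\rho\|\mu), \tag{3}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. Apply it to $\mu$ conditioned on each of two sets and use the triangle inequality (Marton's argument). This gives
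$$\mu(H)\,\mu\{x:\operatorname{dist}(x,H)\ge\varepsilon\}\le e^{-D/4}. \tag{4}$$

For unit vectors $v,v'$ and $g\sim\mathcal N(0,I_r)$, write $\kappa(v^\top v')=\mathbb E\,\sigma(g^\top v)\sigma(g^\top v')$. The Hermite expansion of $\sigma$ gives $\kappa(t)=\sum_{l>2q}\widehat\sigma_l^2t^l$. Hence $\kappa(1)=1$ and $|\kappa(t)|\le|t|^{2q+1}$. Set $\eta=0.01$.

**Lemma A.1.** *For $\beta$ small enough, the following hold with probability at least $0.99$ over the inputs.*

*(a) $|u_i^\top u_j|\le\gamma:=r^{-1/3}$ for all $i\ne j$.*

*(b) If $\|x-\widetilde x_i\|\le\varepsilon$, then $\|u(x)-u_i\|\le20\beta$.*

*(c) If $\|v\|=1$ and $\|v-u_i\|\le20\beta$, then $\sum_j|\kappa(v^\top u_j)-\mathbf 1\{j=i\}|\le\eta$.*

*Proof.* The vectors $\Pi x_i,\Pi z_i$ are independent with law $\mathcal N(0,I_r/r)$. Except with probability $4ne^{-cr}+n^2e^{-r^{1/3}/2}$, their norms all lie in $[1/2,2]$ and (a) holds. Since $r\ge n^{1/A}$ and $n$ is large, this probability is below $0.01$, and $\gamma\le\beta$.

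For (b), $\|\Pi x-\Pi x_i\|\le\varepsilon\sqrt{d/r}+2\nu^2+2\nu\le5\beta$. Normalizing multiplies this distance by at most $2/\|\Pi x_i\|\le4$.

For (c), the term $j=i$ equals
$$\tfrac12\mathbb E\big(\sigma(g^\top v)-\sigma(g^\top u_i)\big)^2\le200\operatorname{Lip}(\sigma)^2\beta^2 .$$
For $j\ne i$ we have $|v^\top u_j|\le21\beta$. The Gram matrix of any $l$ of the $u_j$ has norm at most $1+l\gamma$, so the $l$-th largest of the numbers $(v^\top u_j)^2$ is at most $1/l+\gamma$. Using $n\gamma^q\le nD^{-A}\le1$, we get
$$\sum_{j\ne i}|\kappa(v^\top u_j)|\le21\beta\sum_{l=1}^n(1/l+\gamma)^q\le21\beta\,2^q(2+n\gamma^q)\le63\cdot2^q\beta .$$
Both bounds are at most $\eta/2$ for small $\beta$. □

**Lemma A.2.** *Fix $g_1,\dots,g_K\in\mathbb R^r$. Let $\zeta_k$ be independent and centered, with $|\zeta_k|\le\lambda_k$. Then*
$$\Xi=\sup_{\|v\|=1}\Big|\sum_k\zeta_k\sigma(g_k^\top v)\Big|$$
*satisfies $\mathbb E\Xi\le C\sqrt r\|\lambda\|_2$ and $\mathbb P(\Xi>\mathbb E\Xi+t\|\lambda\|_2)\le e^{-ct^2}$ for $t>0$.*

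*Proof.* Since $\sigma(t)=\int\sigma'(a)\mathbf 1\{t\ge a\}\,da$,
$$\Xi\le\|\sigma'\|_1\sup_H\Big|\sum_k\zeta_k\mathbf 1_H(g_k)\Big|,$$
where $H$ ranges over affine halfspaces and the empty set. Symmetrize with random signs and condition on $\zeta$. The resulting process is subgaussian for the metric $\|\zeta\|_2\|\mathbf 1_H-\mathbf 1_{H'}\|_{L^2(Q)}$, where $Q$ gives $g_k$ mass $\zeta_k^2/\|\zeta\|_2^2$.

Halfspaces have VC dimension $r+1$. For every probability measure $Q$, their covering number in $L^2(Q)$ at scale $t<1$ is therefore at most $(2/t)^{Cr}$ (Vershynin, 2018, Theorem 8.3.18). Dudley's entropy integral bounds the expected supremum by
$$C\|\zeta\|_2\int_0^1\sqrt{r\log(2/t)}\,dt\le C\sqrt r\|\lambda\|_2 .$$
The tail bound is the bounded differences inequality, since changing $\zeta_k$ changes $\Xi$ by at most $2\lambda_k\|\sigma\|_\infty$. □

Define the finite-width kernel and its error vector $b(v)\in\mathbb R^n$ by
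$$\widehat\kappa_j(v)=\frac1K\sum_k\sigma(g_k^\top v)\sigma(g_k^\top u_j),\qquad b_j(v)=\widehat\kappa_j(v)-\kappa(v^\top u_j).$$

**Lemma A.3.** *Fix inputs satisfying Lemma A.1. If $K\ge n\log n$, then*
$$\mathbb E_g\sup_{\|v\|=1}\|b(v)\|_2\le C\sqrt{(n+r)/K}.$$

*Proof.* Let $\Phi$ be the $K\times n$ matrix with rows $\phi_k=(\sigma(g_k^\top u_j))_{j\le n}$. Let $\mathcal M$ be a $1/2$-net of the unit sphere of $\mathbb R^n$, with $|\mathcal M|\le5^n$. By symmetrization with random signs $\varsigma_k$,
$$\mathbb E\sup_v\|b(v)\|_2\le\frac4K\,\mathbb E\max_{\alpha\in\mathcal M}\sup_v\Big|\sum_k\varsigma_k(\phi_k^\top\alpha)\,\sigma(g_k^\top v)\Big|.$$
Condition on $g$, and apply Lemma A.2 with $\lambda_k=|\phi_k^\top\alpha|$, so that $\|\lambda\|_2\le\|\Phi\|_{\rm op}$. A union bound over $\mathcal M$ shows that the right side is at most $C(\sqrt r+\sqrt n)\,\mathbb E\|\Phi\|_{\rm op}/K$.

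For independent positive semidefinite $n\times n$ matrices $M_k$ of norm at most $M$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives
$$\mathbb E\Big\|\sum_kM_k\Big\|_{\rm op}\le2\Big\|\sum_k\mathbb EM_k\Big\|_{\rm op}+M\log n .$$
Take $M_k=\phi_k\phi_k^\top$, with $M=Cn$. By Lemma A.1(c), the absolute row sums of $\mathbb EM_k$ are at most $1+\eta$. Hence $\mathbb E\|\Phi\|_{\rm op}^2\le CK$. □

## A.2 PROOF OF THEOREM 4.1

*Proof.* We use five events, each failing with probability at most $0.01$. The first is that of Lemma A.1.

**Uniform error bounds.** By (1), $K\ge n^2/m\ge n\log n$. For large $C_1$, Lemma A.3 and Markov's inequality give the second event,
$$\sup_{\|v\|=1}\|b(v)\|_2\le\eta\sqrt{m/n}. \tag{5}$$
Let $R(v)=\frac1K\sum_ke_k\sigma(g_k^\top v)$. Given the data and $g$, the $e_k$ are independent, centered and bounded by $\Delta$. Lemma A.2 gives $\mathbb E\sup_v|R(v)|\le C\Delta\sqrt{r/K}=Cc_1$. For small $c_1$, the third event is
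$$\sup_{\|v\|=1}|R(v)|\le\eta. \tag{6}$$

**The gradient step.** By construction,
$$\tfrac14f(x;\theta^0)=\sum_jy_j\widehat\kappa_j(u(x))+R(u(x)).$$
The vectors $b(u_i)$ are independent of the labels. Under (5) they satisfy $\|b(u_i)\|_2^2\le\eta^2/\log n$. Hoeffding's inequality and a union bound give the fourth event: $|\sum_jy_jb_j(u_i)|\le1/2$ for all $i$. With Lemma A.1(c) and (6), this implies
$$y_if(x_i;\theta^0)\ge4(1-\eta-\tfrac12-\eta)>1\qquad\text{for all }i .$$
Each residual $f(x_j;\theta^0)-y_j$ thus has sign $y_j$. So $\mathcal L_R$ is differentiable at $\theta^0$, and
$$\theta^1_k=4\Big(\sum_j(1-\xi_j)y_j\sigma(g_k^\top u_j)+e_k\Big). \tag{7}$$

**Robustness.** Fix any $i$ and any $x$ with $\|x-\widetilde x_i\|\le\varepsilon$. Put $v=u(x)$ and $a_j=\kappa(v^\top u_j)-\mathbf 1\{j=i\}$. Lemma A.1 gives $\|a\|_1\le\eta$. By (7),
$$\tfrac14f(x;\theta^1)=(1-\xi_i)y_i+R(v)+N,\qquad N=\sum_j(1-\xi_j)y_j\big(a_j+b_j(v)\big).$$
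Since $\mathbb E|1-\xi_j|\le2$, Eqns (2) and (5) yield $\mathbb E_B|N|\le2\eta+\eta$. An error requires $i\in B$ or $|N|\ge1-\eta$. Its probability is at most
$$\frac mn+\frac{3\eta}{1-\eta}<0.1 .$$

**Number of bits.** We have $\mathbb E(\bar\theta_k+e_k)^2\le n+\Delta^2$. By Markov's inequality, the fifth event is that the integer vector $\theta^0/(4\Delta)$ has norm at most $\varrho\sqrt K$, where $\varrho=10\sqrt{1+n/\Delta^2}$. By comparing volumes, this ball contains at most $(C\varrho)^K$ integer points. Since $r\asymp D$,
$$\frac n{\Delta^2}\le C\frac{mr}{n+r}\le Cs,\qquad K\le C\frac{n(n+D)}m=C\frac{nD}s .$$
This proves the stated bounds. □

## A.3 PROOF OF THEOREM 3.2

*Proof of the lower bound.* Fix a value of $U$ for which the scheme succeeds with probability at least $0.9$. Put
$$h=\Big\lfloor\frac n{128}\min\{1,L/m\}\Big\rfloor .$$
By (1), $L\ge\log10$ and $h\ge cn\min\{1,L/m\}$.

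Take a string $w\in\{0,1\}^p$, a set $S\subset[n]$ of size $h$, and a sign $\tau$. Let $\pi(x)$ be the probability over $\omega$ that the predictor, run with string $w$ on input $x$, reads no index in $S$ and outputs $\tau$. Let $H=\{x:\pi(x)>\delta\}$. We call $(w,S,\tau)$ *isolating* if
$$\mu(H)\ge e^{-D/8}\qquad\text{and}\qquad\operatorname{dist}(\widetilde x_i,H)\ge\varepsilon\ \text{ for all }i\in S .$$

**Isolating triples are unlikely.** For a fixed triple, $H$ depends only on the training examples outside $S$, because a run can be stopped when it first requests an index in $S$. The points $\widetilde x_i$, $i\in S$, are independent of those examples and are i.i.d. with law $\mu$. By (4), the triple is isolating with probability at most $e^{-hD/8}$. Hence
$$\mathbb P(\text{some triple is isolating})\le2^{p+1}n^he^{-hD/8}. \tag{8}$$

**Robustness produces an isolating triple.** With probability at least $0.8$, the scheme succeeds and each label occurs at least $0.4n$ times. Fix such data and take $w=W$. Choose $\tau$ with $\mathbb P_{x\sim\mu,\omega}(F(x)=\tau)\ge1/2$. At least $n/4$ defended examples have label $-\tau$. Draw $S$ uniformly among the $h$-subsets of these.

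For each $(x,\omega)$, the run reads at most $m$ indices. The set $S$ avoids them with probability at least
$$\Big(1-\frac m{n/4-h}\Big)^h\ge\Big(1-\frac{5m}n\Big)^h\ge e^{-8mh/n}\ge e^{-L/16}.$$
Some $S$ therefore has $\int\pi\,d\mu\ge\frac12e^{-L/16}$. Since $\delta\le e^{-L}\le\frac14e^{-L/16}$ and $D$ is large,
$$\mu(H)\ge\int\pi\,d\mu-\delta\ge\tfrac14e^{-L/16}\ge e^{-D/8}.$$
At every point of $H$, the predictor outputs $\tau$ with probability greater than $\delta$. No such point lies within distance $\varepsilon$ of a defended example with label $-\tau$. So the triple is isolating.

The right side of (8) is thus at least $0.8$. By (1), $\log n\le D/16$, and therefore $p\ge chD$. □

*Proof of the upper bound.* First consider a static scheme. Store each $y_i$ and the point nearest to $u_i$ in a fixed $0.1$-net of the unit sphere of $\mathbb R^r$. Predict the label of the stored point nearest to $u(x)$. By Lemma A.1(a) and (b), with $20\beta\le0.1$, this scheme is $0$-robust. Under (1) alone, it gives
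$$p_{\rm rep}(m,\delta)\le Cnr\le CnD. \tag{9}$$
This proves the claim when $m\le6L$.

Suppose that $m>6L$ and $n\le AD$. Then $m\le AD/\log n\le D$, so $L=\log(1/\delta)$. Choose an odd integer $T\in[2L,2L+2]$, and train Algorithm 1 for batch size $m'=\lfloor m/T\rfloor\asymp m/L$. At test time, run it from $\theta^0$ on $T$ independent batches and take the majority. On the event of Theorem 4.1, the error at each admissible input is at most
$$(4\cdot0.1\cdot0.9)^{T/2}\le e^{-T/2}\le\delta .$$
Since $m'D/(n+D)\asymp m/L$, Theorem 4.1 gives the required number of bits. □

## A.4 PROOF OF THEOREM 3.1

*Proof.* The upper bound follows from (9) if $s\le1$, and from Theorem 4.1 otherwise.

For the lower bound, Theorem 3.2 gives $p\ge cnD/m$. Also,
$$\frac{nD}{1+s}\le\min\Big\{nD,\frac{n^2+nD}m\Big\}\le\min\Big\{nD,\frac{n^2}m\Big\}+\frac{nD}m .$$
It therefore suffices to show that $p\ge c\min\{nD,n^2/m\}$. Fix $U$ as in Appendix A.3.

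**Choosing what to reveal.** Let $i$ be uniform in $[n]$, and let $J_t$ be a uniform $t$-subset of $[n]\setminus\{i\}$. Define
$$V_t=(W,Y,i,J_t,X_{J_t}),\qquad I_t=I(x_i;V_t),$$
where $I$ denotes mutual information. Revealing more inputs cannot decrease information, so $I_t$ is nondecreasing. Since $x_i$ is independent of $(Y,i,J_t,X_{J_t})$, the chain rule along a uniformly random ordering gives
$$\sum_{t=0}^{n-1}I_t=I(X;W\mid Y)\le p .$$
Thus $I_t\le2p/n$ for $t\le n/2$. This range contains at least $n/(4m)$ consecutive intervals of length $m$. For some $t\le n/2-m$, it follows that
$$I_t\le\frac{2p}n,\qquad I_{t+m}-I_t\le\frac{8pm}{n^2}. \tag{10}$$
Write $V=V_t$.

**The attack.** By data processing, $I(\widetilde x_i;V)\le I_t$. Apply (3) to the conditional law of $\widetilde x_i$ given $V$. The optimal coupling generates a point $G$ from $(V,\widetilde x_i)$ and new independent coins. This point has law $\mu$, is independent of $V$, and satisfies $\mathbb E\|G-\widetilde x_i\|^2\le2I_t/d$. Hence $\|G-\widetilde x_i\|\le\varepsilon$ except with probability $4p/(nD)$.

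Example $i$ is defended with probability at least $0.9^2$, and the predictor's coins are independent of the data, $i$ and $G$. Therefore
$$\mathbb P(F(G)=y_i)\ge0.9^3-\frac{4p}{nD}. \tag{11}$$

**The batch says little about the attack.** Replace $B$ by a uniform $m$-subset $B'$ of $[n]\setminus\{i\}$. This changes any probability by at most $m/n$. Let $Z=(B',X_{B'})$. Given $(V,x_i)$, the point $G$ is independent of $Z$. Hence
$$I(G;V,Z)=I(G;Z\mid V)\le I(x_i;Z\mid V)\le I_{t+m}-I_t .$$
The last step holds because $J_t\cup B'$ has size at most $t+m$ and, given its size, is a uniform subset of $[n]\setminus\{i\}$.

Let $G'\sim\mu$ be independent of everything else. By Pinsker's inequality and (10), the total variation distance between $(G,V,Z)$ and $(G',V,Z)$ is at most $2\sqrt{pm}/n$. The prediction and $y_i$ are determined by this triple and the remaining coins. We may thus replace $G$ by $G'$ at that cost, and then restore $B$ at a further cost of $m/n$.

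Given the training set, $F(G')$ is independent of the uniform index $i$. So
$$\mathbb P(F(G')=y_i)\le\frac12+\frac12\,\mathbb E\Big|\frac1n\sum_jy_j\Big|\le\frac12+\frac1{2\sqrt n}.$$
Combining this with (11), we obtain
$$0.729\le\frac12+\frac1{2\sqrt n}+\frac{2m}n+\frac{4p}{nD}+\frac{2\sqrt{pm}}n .$$
By (1), the last two terms must sum to at least $0.2$. Hence $p\ge\min\{nD/40,\ n^2/(400m)\}$. □
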